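# No Closed-Form Trajectories for Generic Polynomial Control Systems of High Degree with at Least Two More States than Inputs

Claude

*Autonomous unpublished manuscript*

Polynomial control systems with $n$ states and $r\le n-2$ inputs are considered. For almost every system of degree $d\ge 5n$ in the state, it is shown that no nonconstant trajectory can be written in closed form, whatever control and parametrization are chosen. A closed form may use finitely many algebraic operations, quadratures, linear differential equations, abelian functions, and nonlinear differential equations of order less than $n-r-1$. This bound on the order is exact. For every degree $d\ge2$ and $n\ge 2r+3$, the same is proved, with order less than $n-2r-2$, for the trajectories of a generic system that reach a generic target. Explicit boundary value problems that have solutions, none of them in closed form, are given as examples.

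## 1. Introduction

An exact method for a boundary value problem (BVP) should give formulas both for a control and for the trajectory joining the given points. Such formulas are known for linear systems, for flat systems with explicit flat outputs [2] and, with quadratures, for Liouvillian systems [3]. For a general system with controllable linearization, Kvitko, Firyulina and Eremin [1] construct a synthesizing control that can be computed symbolically. Their trajectory, however, is found by numerical integration of an auxiliary nonlinear system. The goal of this paper is to decide whether a better choice of the control can remove this step. The control is a free function, so one might expect some choices to give integrable equations. Under the conditions stated below, none does.

Hilbert [4] found an underdetermined equation whose general solution cannot be written without integration, and Rouchon [5] proved that non-flatness is generic. These results concern formulas for all trajectories and do not exclude explicit particular ones. Hilbert's equation $z'=(y'')^2$, for instance, has many polynomial solutions. For generic equations without control, algebraic solutions were excluded by Jouanolou [6] and by Coutinho and Pereira [7]. The strong minimality theorems of DeVilbiss and Freitag [8] and of Jaoui [9] exclude much more. They do not apply here, because a closed-loop system need not be generic. We know of no earlier result that excludes closed forms for all controls at once.

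We study the system

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^r,\quad r\ge1,\tag{1.1}$$

$$f(x,u)=\sum_{|a|\le d,\ |b|\le e}f_{ab}\,x^au^b,\qquad e\ge1.\tag{1.2}$$

The case $e=1$ is that of control-affine systems. Controls are measurable and trajectories are absolutely continuous. Let $P$ be the space of the polynomials (1.2). Let $\rho(f)$ be $\dim P$ minus the transcendence degree of the coefficients of $f$ over $\mathbb Q$. Thus $\rho(f)=0$ for Lebesgue almost every $f$.

We take the notion of closed form from Painlevé and Umemura [10]. Start from the field $\mathbb C$ and enlarge it finitely many times by meromorphic functions of a variable $s$ on a disc, which may shrink. If $K$ is the current field, a step may adjoin:

- (a) a function algebraic over $K$;
- (b) the components of a solution of a linear system $v'=Uv$ of any size, with the entries of $U$ in $K$;
- (c) the values of the abelian functions of an abelian variety at arguments $a_1,\dots,a_l\in K$;
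- (d) the components of a solution of at most $\mu$ equations $v_i'=R_i$, together with the $R_i$, where each $R_i$ is algebraic over $K(v)$.

The functions so obtained form the class $\mathcal C_\mu$. Those in $\mathcal C_0$ are called *classical*. They include the elementary, Liouvillian, hypergeometric and elliptic functions. An arc of a trajectory is *of class* $\mathcal C_\mu$ if $x(t)=\xi(s(t))$, where $\xi$ is holomorphic in a disc with components in $\mathcal C_\mu$, and $s(t)$ is any continuous function. So arbitrary changes of the independent variable are allowed, and nothing is required of the control.

**Problem:** To find the least $\mu$ for which (1.1) has a nonconstant arc of class $\mathcal C_\mu$, and to decide whether such arcs can satisfy

$$x(0)=0,\qquad x(1)=\bar x.\tag{1.3}$$

**Theorem 1.** Let $n\ge r+2$ and $d\ge 5n+\rho(f)$. Then no nonconstant arc of a trajectory of (1.1) is of class $\mathcal C_{n-r-2}$. In particular, none is classical.

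**Theorem 2.** Let $n\ge 2r+3$ and $d\ge2$, and let the coefficients of $f(\bar x+x,u)$ be algebraically independent over $\mathbb Q$. Then no nonconstant arc whose closure contains $\bar x$ is of class $\mathcal C_{n-2r-3}$. In particular, none is classical.

The class in Theorem 1 cannot be enlarged to $\mathcal C_{n-r-1}$, and the conditions $n\ge r+2$ and $d\ge2$ cannot be dropped (Remark 3). The consequences for the BVP (1.3) are given in Corollary 1.

The proof deforms the system into an auxiliary one with logarithmic first integrals, which can be treated by the method of Ax [11]. The main difficulty is that a closed-form solution might become motionless in the limit. We prevent this by passing to the limit with many independent copies of it. Such copies are a standard tool of model theory, used in [8], and specialization arguments for a single vector field appear in [13]. Finally, a dimension count shows that in Theorem 1 the limit can be taken at a point of any given trajectory.

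## 2. Algebraic form of the problem

All fields have characteristic zero. We write $K^{\rm alg}$ for an algebraic closure and $\operatorname{td}(z/K)$ for the transcendence degree of $K(z)$ over $K$. The *locus* $\operatorname{loc}(z/K)$ is the smallest algebraic set defined over $K$ that contains $z$. Put

$$F(x,w)=w_0^e\,f(x,w_1/w_0,\dots,w_r/w_0),\qquad w=(w_0,\dots,w_r).\tag{2.1}$$

We regard $F$ as a point of the affine space $P$, and allow coefficients in any field. Fix an integer $q\ge1$. It will be $n-r-1$ for Theorem 1 and $n-2r-2$ for Theorem 2.

A *reduction over* $k$ consists of algebraically closed fields $k\subset K\subset L$, a derivation $D$ of $L$ with $Dk=0$ and $DK\subset K$, and a point $x\in L^n$ with $Dx\ne0$. The number $m=\operatorname{td}(x/K)$ must satisfy one of the following conditions:

- (I) $1\le m<q$;
- (II) $m=1$, and $Dc=0$ for some $c\notin K$ algebraic over $K(x)$.

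It is a reduction *of* $F\in P(k)$ if $Dx=F(x,w)$ for some $w\in L^{r+1}$. By homogeneity, it is enough that $Dx$ be a nonzero multiple of $F(x,w)$. "Constants" will always mean constants of $D$.

**Remark 1.** In (II) it suffices to have $Dc\in K$. Indeed, adjoin to both fields an indeterminate $\theta$ with $D\theta=Dc$, and replace $c$ by $c-\theta$. The field $k$ may be shrunk to any algebraically closed subfield containing the coefficients of $F$. It may also be enlarged to any algebraically closed $k'$, by passing to the algebraic closures of the fraction fields of $K\otimes_kk'$ and $L\otimes_kk'$. This enlargement preserves $m$ and the locus of $x$.

**Lemma 1.** If a nonconstant arc $x(t)=\xi(s(t))$ is of class $\mathcal C_{q-1}$, then $F$ has a reduction over $\mathbb C$ with the point $\xi$.

*Proof.* On a set of times of positive measure we have $\dot x=f(x,u)\ne0$. Such a time is isolated in its level set of $x$, so $s(t)$ takes uncountably many values on this set. At those where $\xi'(s)\ne0$, the vectors $\xi'(s)$ and $\dot x(t)$ are proportional. Thus, for uncountably many $s$, the pair $(\xi(s),\xi'(s))$ lies in the constructible set of all pairs $(X,F(X,w))$. A nonzero holomorphic function has only countably many zeros. Hence $\xi'=F(\xi,w)$ with $w$ algebraic over $\mathbb C(\xi,\xi')$.

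Let $D=d/ds$. In the construction of $\xi$, take the first step $K_1\subset K_2$ such that $\xi$ is algebraic over $K_2$. It is not of kind (a). If it is of kind (d), then (I) holds with $K=K_1^{\rm alg}$.

For kind (b), adjoin a square matrix $V$ of new indeterminates with $DV=UV$. The components $c_1,c_2,\dots$ of $V^{-1}v$ are constants.

For kind (c), the step adjoins a point $v$ of an abelian variety with $Dv=\sum(Da_i)X_i(v)$, where the $X_i$ are invariant vector fields. Adjoin a generic point $V$ that satisfies the same equation. The coordinates $c_1,c_2,\dots$ of $v-V$ are constants.

In both cases $\xi$ is algebraic over $K_1(V,c_1,c_2,\dots)$ but not over $K_1(V)$. Take the least $i$ for which it is algebraic over $K_1(V,c_1,\dots,c_i)$. Then (II) holds with $K=K_1(V,c_1,\dots,c_{i-1})^{\rm alg}$ and $c=c_i$. ∎

For a reduction we put $z=(x,c)$, with $c=0$ in case (I).

**Lemma 2.** In a reduction of $F$, one can change $K,L,D$, keeping $k$, $z$, $m$ and the case (I) or (II), so that:

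1. $L=K(x)^{\rm alg}$;
2. $K\subset k(z^1,\dots,z^M)^{\rm alg}$ for large $M$, where $z^1,\dots,z^M$ are independent generic points of $\operatorname{loc}(z/K)$ over $K$.

*Proof.* Let $Y=\operatorname{loc}(z/K)$. Choose $\nu$ so that the ideal of $Y$ is generated by its elements of degree at most $\nu$. Let $h_1,h_2,\dots$ be the reduced echelon basis of the space of these elements. Let $K_0$ be the algebraic closure of the field generated over $k$ by the coefficients of the $h_j$. Then $K_0(z)$ and $K$ are linearly disjoint over $K_0$.

Take a transcendence basis $t_1,\dots,t_l$ of $K_0$ over $k$. For a vector $a$, let $h^a$ be the result of applying $\sum a_i\,\partial/\partial t_i$ to the coefficients of $h$. Consider the following condition on $a$ and a point $z'=(x',c')$ of $Y$:

$$\exists w:\quad F(x',w)\ne0,\qquad h_j^a(z')+\frac{\partial h_j}{\partial x}(z')\,F(x',w)=0\ \text{ for all } j.\tag{2.2}$$

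The vectors $a$ for which (2.2) holds on a dense subset of $Y$ form a constructible set over $K_0$. This set contains $(Dt_1,\dots,Dt_l)$, so it contains a vector $a$ over $K_0$. For this $a$, condition (2.2) holds at $z$ with $w$ in $K_0(x)^{\rm alg}$. Therefore $\sum a_i\,\partial/\partial t_i$ extends to a derivation of $K_0(x)^{\rm alg}$ with $Dx=F(x,w)$ and $Dc=0$. We take $K_0$ as the new $K$, which gives assertion 1.

Now consider the space of polynomials of degree at most $\nu$ that vanish at $z^1,\dots,z^i$. Each new generic point lowers its dimension until it equals the span of the $h_j$. So for large $M$ the echelon basis has its coefficients in $k(z^1,\dots,z^M)$. This gives assertion 2. ∎

## 3. Passing to the limit in the coefficients

We use Krull valuations $|\cdot|$ of any rank, trivial on $\mathbb Q$, with the maximum norm on tuples. An element is *integral* if $|a|\le1$. A tilde denotes a residue or a residue field. Three standard facts are needed.

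- Every local subring of a field is dominated by a valuation ring (Chevalley; see [14]).
- In residue characteristic zero a finite extension has no defect: the products of ramification index and residue degree over all prolongations add up to its degree [14].
- If a domain is finitely generated over a valuation ring that it contains, then every irreducible component of its special fibre has the dimension of its generic fibre [15].

**Lemma 3.** Let $k$ be an algebraically closed valued field with valuation ring $O$. Let $z$ be a finite tuple and $L=k(z)^{\rm alg}$.

1. Suppose the residue map extends to a homomorphism $O[z]\to\tilde k$ with $z\mapsto z^0$. This holds if $z^0$ is the residue of an integral $k$-point of $\operatorname{loc}(z/k)$. Then the valuation extends to $L$ so that $z^0\in\operatorname{loc}(\tilde z/\tilde k)$ and
$$|z|\le1,\qquad \operatorname{td}(\tilde z/\tilde k)=\operatorname{td}(z/k).\tag{3.1}$$
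2. Under (3.1), we have $|L|=|k|$ and $\tilde L=\tilde k(\tilde z)^{\rm alg}$. Every derivation $D$ of $L$ over $k$ with $|Dz|\le1$ satisfies $|Da|\le|a|$ for all $a$, and so induces a derivation $\tilde D$ of $\tilde L$.

*Proof.* For assertion 1, take a component of the special fibre of $O[z]$ through $z^0$, with prime ideal $\mathfrak p$. Then take a valuation ring of $L$ that dominates $O[z]_{\mathfrak p}$.

For assertion 2, choose coordinates $t$ of $z$ whose residues form a transcendence basis of $\tilde k(\tilde z)$. On $k(t)$ the valuation is the Gauss valuation, so $|Da|\le|a|$ there. The field $L$ is algebraic over $k(t)$ and the value group is divisible. This gives the statements on $|L|$ and $\tilde L$.

Let $L_1\subset L$ be finite over $k(t)$. The residue degrees of the prolongations to $L_1$ add up to $[L_1:k(t)]$. By the approximation theorem, there is $b\in L_1$, integral for all prolongations, whose residues generate the residue extensions and have distinct minimal polynomials. The minimal polynomial $\pi$ of $b$ then has degree $[L_1:k(t)]$, integral coefficients and a unit discriminant. Hence the valuation ring of $L_1$ is a localization of the ring generated by $b$ over that of $k(t)$.

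Moreover, $Db=-\pi^D(b)/\pi'(b)$ is integral, where $\pi^D$ is $\pi$ with differentiated coefficients. So $D$ preserves the valuation ring. Scaling by elements of $k$ gives the inequality. ∎

The next lemma is the main step.

**Lemma 4.** Let $k$ be an algebraically closed valued field, and let $G\in P(k)$ have a reduction with $0\in\operatorname{loc}(x/k)$. Then some valued extension of $k$ contains an integral point $x^\circ$ and a tuple $w$ such that

$$\operatorname{loc}(x^\circ/k)=\operatorname{loc}(x/k),\qquad |G(x^\circ,w)|=1,\qquad 0\in\operatorname{loc}(\tilde x^\circ/\tilde k).$$

Moreover, $\tilde x^\circ$ is the point of a reduction over $\tilde k$ in which its derivative is proportional to the residue of $G(x^\circ,w)$.

*Proof.* In case (II), the closure of $\operatorname{loc}(z/k)$ in $\mathbb A^n\times\mathbb P^1$ has a $k$-point above $x=0$. After a fractional linear change of $c$ over $k$, we may therefore assume in both cases that $0\in\operatorname{loc}(z/k)$. Apply Lemma 2.

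Take $M+1$ independent copies of the differential field $L$ over $K$, with the points $z^1,\dots,z^M$ and $z$. Put

$$E=K(z^1,\dots,z^M)^{\rm alg}=k(z^1,\dots,z^M)^{\rm alg},\qquad L'=E(x)^{\rm alg}.$$

The locus of $(z^1,\dots,z^M)$ over $k$ contains $(z,\dots,z)$, and hence the origin. Extend the valuation to $E$ by Lemma 3. Then $0\in\operatorname{loc}(\tilde x^i/\tilde k)$ for all $i$. Multiply $D$ by an element of $k^*$ and renumber the copies so that

$$1=|Dx^1|\ge|Dx^i|\quad\text{for all } i.\tag{3.2}$$

Since $Dc^i=0$, we have $|Dz^i|\le1$.

The point $x^1$ is an integral $E$-point of $\operatorname{loc}(x/E)$. Apply Lemma 3 again, now over $E$. We obtain a valuation on $L'$ with

$$|x|\le1,\qquad \operatorname{td}(\tilde x/\tilde E)=m,\qquad \tilde x^1\in\operatorname{loc}(\tilde x/\tilde E).\tag{3.3}$$

In particular, $0\in\operatorname{loc}(\tilde x/\tilde k)$. The tuple $(z^1,\dots,z^M,x)$ satisfies (3.1) over $k$. There are two possibilities.

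*Suppose $|Dx|\ge1$.* Rescale $D$ by an element of $k^*$ so that $|Dx|=1$. Then $\tilde D$ is defined on $\tilde L'$, it preserves $\tilde E$, and $\tilde D\tilde x\ne0$. In case (I) this is already a reduction, and we take $x^\circ=x$.

In case (II), $L'$ is algebraic over $E(c)$, so some element of $E(c)$ has a residue transcendental over $\tilde E$. Split this element into linear factors and normalize each of them. One factor $\theta=(c-a)/b$, with $a\in E$ and $b\in k^*$, has $|\theta|=1$ and $\tilde\theta\notin\tilde E$. Its derivative $D\theta=-Da/b$ lies in $E$ and is integral. Hence $\tilde D\tilde\theta\in\tilde E$, and Remark 1 gives a reduction with $x^\circ=x$.

*Suppose $|Dx|<1$.* Then $\tilde D$ is defined on $\tilde L'$ and $\tilde D\tilde x=0$. The ideal of $\tilde x$ over $\tilde E$ is therefore stable under differentiation of coefficients. So its reduced echelon bases have their coefficients in the field $C$ of constants of $\tilde E$. By (3.2) and (3.3),

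$$1\le\operatorname{td}(\tilde x^1/C)\le m.$$

If $m<q$, this is a reduction of type (I) with $K=C$. Otherwise $m=1$. Divide $\tilde D$ by the derivative of a nonconstant coordinate of $\tilde x^1$. That coordinate now has derivative $1$, and Remark 1 gives type (II). Here we take $x^\circ=x^1$.

In all cases $|Dx^\circ|=1$ and $Dx^\circ=G(x^\circ,w)$ for some $w$. ∎

The forms $G(x^\circ,\cdot)$ may have common zeros, so we also need to control the limit of their values. For a nonzero $n$-tuple $\varphi$ of forms of degree $e$ in $w$, let $\Gamma(\varphi)\subset\mathbb P^r\times\mathbb P^{n-1}$ be the closure of the graph of $[w]\mapsto[\varphi(w)]$. Let $\delta(\varphi)$ be its degree in the Segre embedding.

**Lemma 5.**

1. If the projectivized kernel of an $n\times n$ matrix $Q$ misses the image of $\Gamma(\varphi)$ in $\mathbb P^{n-1}$, then $\delta(Q\varphi)=\delta(\varphi)$.
2. The level sets of $\delta$ are constructible over $\mathbb Q$.
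3. Let $\varphi$ be integral over an algebraically closed valued field, with $\tilde\varphi\ne0$ and $\delta(\tilde\varphi)=\delta(\varphi)$. If $|\varphi(w)|=1$, then the residue of $\varphi(w)$ lies in the linear span of the values of $\tilde\varphi$.

*Proof.* In assertion 1, $Q$ induces a birational morphism $\Gamma(\varphi)\to\Gamma(Q\varphi)$ that pulls $\mathcal O(1,1)$ back to $\mathcal O(1,1)$. Assertion 2 follows from generic flatness and Noetherian induction.

For assertion 3, the closure of $\Gamma(\varphi)$ over the valuation ring is flat. Its special fibre has pure dimension $r$ and degree $\delta(\varphi)$, and it contains $\Gamma(\tilde\varphi)$. The degrees are equal, so there is no other component. Hence the residue of $([w],[\varphi(w)])$ lies on $\Gamma(\tilde\varphi)$. ∎

## 4. Auxiliary systems construction

Let $K\subset L$ be algebraically closed fields, and let $D$ be a derivation of $L$ that preserves $K$. We use two facts on the differentials of $L$ over $K$, due to Ax [11] and Rosenlicht [12].

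- (A) The rule $D^1(a\,\mathrm db)=Da\,\mathrm db+a\,\mathrm d(Db)$ defines an operator on differentials. Forms killed by $D^1$ and independent over the constants of $L$ are independent over $L$.
- (B) If $\sum\gamma_j\,\mathrm dy_j/y_j+\mathrm dv=0$, where $\gamma_j\in K$ are linearly independent over $\mathbb Q$, then all $y_j$ lie in $K$. Consequently, if the $y_j$ are multiplicatively independent modulo $K^*$, then the forms $\mathrm dy_j/y_j$ are independent over $K$ modulo exact forms.

Let $\lambda$ be an $l\times N$ matrix of constants of $K$, with entries algebraically independent over $\mathbb Q$. Suppose that $y\in(L^*)^N$ and $v\in L^l$ satisfy

$$Dv+\lambda g=0,\qquad g_j=Dy_j/y_j.\tag{4.1}$$

Renumber so that $y_1,\dots,y_\tau$ is a maximal subfamily that is multiplicatively independent modulo $K^*$. Put $g_*=(g_1,\dots,g_\tau)^T$. There is a rational $N\times\tau$ matrix $R$ of rank $\tau$ with

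$$\frac{\mathrm dy_j}{y_j}=\sum_{i\le\tau}R_{ji}\frac{\mathrm dy_i}{y_i},\qquad g-Rg_*\in K^N.\tag{4.2}$$

The choice of $\lambda$ gives $\operatorname{rank}\lambda R=\min(l,\tau)$. By (4.1), the forms $\omega_i=\mathrm dv_i+\sum_j\lambda_{ij}\,\mathrm dy_j/y_j$ are killed by $D^1$. If all constants of $L$ lie in $K$, then (B) and (A) give

$$\dim_L\operatorname{span}(\omega_1,\dots,\omega_l)\ge\min(l,\tau).\tag{4.3}$$

**Remark 2.** Suppose that $K$ is the field of constants, $v=0$ and $g\ne0$. Then $\operatorname{td}(y/K)\ge l+1$, which is a case of Ax's theorem. Indeed, here $g=Rg_*$ and $\lambda Rg_*=0$, so $\tau>l$. Thus the $\omega_i$ are $l$ independent forms in the span of the $\mathrm dy_j$. They all vanish on $D$, while some $\mathrm dy_j$ does not.

**Lemma 6.** Consider a reduction with $L=K(x)^{\rm alg}=K(y)^{\rm alg}$, and let (4.1) hold with $l=q$. Then $L$ has a nonzero derivation $\partial$ over $K$ such that:

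- the elements $\zeta_j=\partial y_j/y_j$ satisfy $D\zeta_j=0$;
- either $\partial g=0$ or $\partial\zeta=0$, and if $v=0$ then $\partial g=0$.

*Proof.* While $m\ge2$ and $L$ has a constant outside $K$, adjoin this constant to $K$ and take the algebraic closure. This lowers $m$ by one. We arrive at one of two situations.

*First situation: $1\le m<q$ and all constants of $L$ lie in $K$.* By (4.3), $\min(q,\tau)\le m$, so $\tau\le m$. Since $L$ is algebraic over $K(y_1,\dots,y_\tau)$, these elements form a transcendence basis.

Take $\partial=y_1\,\partial/\partial y_1$. By (4.2), the $\zeta_j$ are rational numbers, so $D\zeta=\partial\zeta=0$. If $v=0$, then (4.1) and (4.2) give $\lambda R\,\partial g_*=0$. The matrix $\lambda R$ is injective because $\tau<q$. Hence $\partial g=0$.

*Second situation: $L=K(c)^{\rm alg}$ with $Dc=0$ and $c\notin K$.* Take $\partial=\partial/\partial c$. It commutes with $D$, so $\partial g_j=D\zeta_j$. It remains to prove that $D\zeta_j=0$.

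By (4.1), the element

$$h=\partial v_1+\sum_j\lambda_{1j}\zeta_j$$

is a constant. Let $\pi(c,h)=0$ be its irreducible equation over $K$, with one coefficient normalized to $1$. Then $\pi^D(c,h)=0$, and $\pi^D$ has fewer monomials than $\pi$, so $\pi^D=0$. Thus $\pi$ has its coefficients in the field $C$ of constants of $K$.

It follows that every automorphism of $K$ over $C$ extends to an automorphism $\sigma$ of $L$ that fixes $c$ and $h$. Such a $\sigma$ commutes with $\partial$. Since $m=1$, the equality $\sigma h=h$ means that

$$\mathrm d(\sigma v_1-v_1)+\sum_j\lambda_{1j}\frac{\mathrm d(\sigma y_j/y_j)}{\sigma y_j/y_j}=0.$$

By (B), $\sigma y_j/y_j\in K$, and hence $\sigma\zeta_j=\zeta_j$. The normalized irreducible equation between $c$ and $\zeta_j$ is therefore fixed by all automorphisms of $K$ over $C$. Both fields are algebraically closed, so the coefficients of this equation lie in $C$. Thus $\zeta_j$ is algebraic over $C(c)$, and $D\zeta_j=0$. ∎

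**The first auxiliary system.** Let $q=n-r-1$. Take a $q\times d$ matrix $\lambda$ with algebraically independent entries. Let $\lambda^j$ be its $j$-th column, completed by $r+1$ zeros. For a $d\times n$ matrix $\ell$ with rows $\ell_j$, put

$$y_j=1+\ell_jx,\qquad J(x)=I+\sum_{j=1}^d\frac{\lambda^j\ell_j}{y_j},\qquad \Lambda_\ell(x)=y_1\cdots y_d\operatorname{adj}J(x).\tag{4.4}$$

Each matrix $\lambda^j\ell_j$ has rank at most one, so the minors of $J$ are affine in each $1/y_j$. Hence $\Lambda_\ell(x)$ is polynomial in $(\ell,x)$, of degree at most $d$ in $x$. Also $\Lambda_0=I$. Define

$$F_1(x,w)=\Lambda_\ell(x)\,(0,\dots,0,w_0,\dots,w_r)^T.$$

Call $\ell$ *exceptional* if there are vectors $X,h,a,b$, with $a\ne0$ and $b\ne0$, such that

$$(1+\ell_jX)(\ell_jh)=(\ell_ja)(\ell_jb),\qquad j=1,\dots,d.\tag{4.5}$$

By the Nullstellensatz, this does not depend on the algebraically closed field in which the vectors are taken. For fixed vectors, (4.5) is a nontrivial equation on each row $\ell_j$. Its linear part is nonzero if $h\ne0$, and its quadratic part is nonzero if $h=0$. The four vectors have $4n$ coordinates in all. Therefore

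$$\text{the exceptional matrices form a constructible set of codimension at least } d-4n.\tag{4.6}$$

**Lemma 7.** Let $\lambda$ and $\ell$ have entries in $k$. If $\ell$ is not exceptional and $\det J(0)\ne0$, then $F_1$ has no reduction with $0\in\operatorname{loc}(x/k)$.

*Proof.* Suppose it has one. By Lemma 2 we may assume that $L=K(x)^{\rm alg}$. The condition on the locus gives $y_j\ne0$ and $\det J(x)\ne0$. The first $q$ components of $J(x)Dx$ vanish, which is (4.1) with $v=(x_1,\dots,x_q)^T$.

The matrix $\ell$ has rank $n$, since otherwise (4.5) holds with $h=0$ and $a=b\in\ker\ell$. So $K(y)=K(x)$, and Lemma 6 gives a derivation with $\partial x\ne0$. If $\partial g=0$, then

$$(1+\ell_jx)\,(\ell_j\,\partial Dx)=(\ell_jDx)(\ell_j\partial x)\quad\text{for all } j.$$

If $\partial\zeta=0$, the same holds with $D$ replaced by $\partial$. In both cases $\ell$ is exceptional, a contradiction. ∎

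**The second auxiliary system.** Let $q=n-2r-2$. Take an $n\times n$ matrix $\lambda$ and an $(r+1)\times n$ matrix $\beta$, with all their entries algebraically independent over $\mathbb Q$. Identify a vector $(v_1,\dots,v_n)^T$ with the polynomial $\sum v_iT^{n-i}$. Put $y_j=1+x_j$ and

$$\phi(T)=1+\sum_{i=1}^{r+1}(\beta y)_iT^i,\qquad w(T)=\sum_{i=0}^rw_iT^i,\qquad F_2(x,w)=\operatorname{diag}(y)\,\lambda^{-1}(\phi w).\tag{4.7}$$

This system is quadratic in $x$.

**Lemma 8.** If $\lambda$ and $\beta$ have entries in $k$, then $F_2$ has no reduction with $0\in\operatorname{loc}(x/k)$.

*Proof.* Suppose it has one, with $L=K(x)^{\rm alg}$. Then $y_j\ne0$ and $\lambda g=\phi w\ne0$. The degree of $\phi w$ is at most $2r+1$, so the first $q$ components of $\lambda g$ vanish. By Lemma 6 with $v=0$, we have $\partial g=0$ and $D\zeta=0$, where $\zeta\ne0$.

The coefficients of $\phi w$ thus lie in the algebraically closed field $\ker\partial$. So do those of its divisor $\phi$, because $\phi(0)=1$. Hence

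$$\beta\operatorname{diag}(\zeta)\,y=0.$$

Any $r+1$ columns of $\beta$ are independent. So at least $r+2$ of the $\zeta_j$ are nonzero, and $\beta\operatorname{diag}(\zeta)$ has rank $r+1$. If $C$ is the field of constants of $L$, it follows that

$$\operatorname{td}(x/C)\le n-r-1.\tag{4.8}$$

We now let $\beta$ tend to zero. Put $L_1=C(x)^{\rm alg}$. The requirement that $\lambda g$ be $\phi$ times a polynomial of degree at most $r$ is a system of homogeneous linear equations, over $L_1$, on the derivation. It has a nonzero solution with values in $L$. Hence it has a nonzero solution among the derivations of $L_1$ over $C$, which we again denote by $D$.

Since $0\in\operatorname{loc}(x/k)$, there is a homomorphism $\mathbb Q(\lambda)[\beta,x]\to\mathbb Q(\lambda)$ that sends $\beta$ and $x$ to zero. So $L_1$ has a valuation, trivial on $\mathbb Q(\lambda)$, with $|\beta|<1$ and $|x|<1$. Restrict it to $C$ and extend it anew by Lemma 3 with $z^0=0$. Then $|y_j|=1$ and $\tilde\phi=1$.

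Rescale $D$ so that $|Dx|=1$. Then $\tilde D$ is defined and $\tilde g\ne0$. By Gauss's lemma $w$ is integral, so $\lambda\tilde g=\tilde w$ has degree at most $r$. Thus the first $n-r-1$ components of $\lambda\tilde g$ vanish. By Remark 2, the transcendence degree of $\tilde y$ over the constants of $\tilde D$ is at least $n-r$. These constants include $\tilde C$, so this contradicts (3.1) and (4.8). ∎

## 5. Main theorems proof

**Proof of Theorem 2.** Put $q=n-2r-2$ and $G(x,w)=F(\bar x+x,w)$. If the theorem fails, Lemma 1 gives a reduction of $G$ whose locus contains $0$. By Remark 1 we may take it over

$$k=\kappa(G)^{\rm alg},\qquad \kappa=\mathbb Q(\lambda,\beta)^{\rm alg},$$

where the entries of $\lambda$ and $\beta$ are new indeterminates. The coefficients of $G$ are algebraically independent over $\kappa$, and $d\ge2$. So $k$ has a valuation, trivial on $\kappa$, for which $G$ is integral and

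$$\tilde G(x,w)=F_2(x,w_0^e,\dots,w_r^e).$$

Apply Lemma 4, and rescale the resulting tuple so that $|w|=1$. The coordinates $1+\tilde x^\circ_j$ are nonzero, so $\tilde G(\tilde x^\circ,\tilde w)\ne0$ by (4.7). Hence the derivative of $\tilde x^\circ$ is proportional to this vector. We obtain a reduction of $F_2$ whose locus contains $0$, contrary to Lemma 8. ∎

**Proof of Theorem 1.** Put $q=n-r-1$. By Lemma 1 it suffices to show that $F$ has no reduction. Suppose it has one over $k_0=\mathbb Q(F)^{\rm alg}$, with the point $x$.

*Change of coordinates.* By Remark 1, adjoin to the constants a new generic point $p$ of $\operatorname{loc}(x/k_0)$. Then adjoin further indeterminates: a $q\times d$ matrix $\lambda$, an $n\times n$ matrix $S$ and a scalar $\alpha$. Call the resulting algebraically closed field $k$, and put

$$\kappa=\mathbb Q(\lambda)^{\rm alg},\qquad G(X,w)=\alpha S^{-1}F(p+SX,w),\qquad Z=\operatorname{loc}(G/\kappa)\subset P.\tag{5.1}$$

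The point $x'=S^{-1}(x-p)$ gives a reduction of $G$ with $0\in\operatorname{loc}(x'/k)$.

*The codimension of $Z$.* The variety $Z$ contains every polynomial obtained from (5.1) by substituting values for $\alpha$ and for the invertible matrix $S$. In particular, it contains $F(p+X,w)$. The coefficients of this polynomial, together with $p$, generate $\mathbb Q(F,p)$. Since $Dx\ne0$, we have $\operatorname{td}(p/k_0)\ge1$. Therefore

$$\operatorname{codim}Z\le\rho(f)+n-1\le d-4n-1.\tag{5.2}$$

*A system in $Z$ that does not depend on $X$.* Substitute $\alpha=\varepsilon$ and $S=\varepsilon S_1$, and pass to $\varepsilon=0$. This gives $S_1^{-1}F(p,\cdot)\in Z$. As $Z$ is closed, $QF(p,\cdot)\in Z$ for every matrix $Q$.

The points $p$ and $x$ are conjugate over $k_0$, so $F(p,\cdot)\ne0$ and

$$\delta_0:=\delta(F(p,\cdot))=\delta(F(x,\cdot))=\delta(G(x',\cdot)).$$

The image of $\Gamma(F(p,\cdot))$ in $\mathbb P^{n-1}$ has dimension at most $r$, so it misses some linear subspace of dimension $n-r-2$. Choose $Q$ with this projectivized kernel and with its first $q$ rows zero. By Lemma 5, $\delta(QF(p,\cdot))=\delta_0$. By constructibility, $Z$ contains a tuple $\psi(w)$ over $\kappa$ that does not depend on $X$, has its first $q$ components zero, and satisfies $\delta(\psi)=\delta_0$.

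*An auxiliary system in $Z$.* Consider the polynomial map

$$\Phi:\mathbb A^{dn}\to P,\qquad \Phi(\ell)=\Lambda_\ell(X)\,\psi(w).$$

We have $\Phi(0)=\psi\in Z$. Since $P$ is smooth, (5.2) shows that an irreducible component of $\Phi^{-1}(Z)$ through $0$ has codimension at most $d-4n-1$. By (4.6), it is not contained in the closure of the exceptional set. It is not contained in the set $\det J(0)=0$ either, because $J=I$ at $\ell=0$. So there is a non-exceptional $\ell$ over $\kappa$ with $\det J(0)\ne0$ and $\Phi(\ell)\in Z$.

*Passing to the limit.* By the definition of $Z$, the assignment $G\mapsto\Phi(\ell)$ is a homomorphism $\kappa[G]\to\kappa$. Hence $k$ has a valuation, trivial on $\kappa$, with $\tilde G=\Phi(\ell)$.

Apply Lemma 4 and put $\varphi=G(x^\circ,\cdot)$. The points $x^\circ$ and $x'$ are conjugate over $k$, so $\delta(\varphi)=\delta_0$. The matrix $\Lambda_\ell(\tilde x^\circ)$ is invertible, because $\Lambda_\ell(0)$ is invertible and $0\in\operatorname{loc}(\tilde x^\circ/\tilde k)$. So $\tilde\varphi=\Lambda_\ell(\tilde x^\circ)\psi$ also has degree $\delta_0$.

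By Lemma 5, the derivative of $\tilde x^\circ$ lies in the span of the values of $\tilde\varphi$. Hence it has the form $F_1(\tilde x^\circ,w')$. This is a reduction of $F_1$ whose locus contains $0$, contrary to Lemma 7. ∎

**Remark 3.** Let $n\ge r+1$, and suppose that the matrix $(f,\partial f/\partial u)$ has rank $r+1$ at some $(x^0,u^0)$. This holds for almost every $f$ at almost every point. Choose linear coordinates $x=(\xi,s,\eta)$, with $\xi\in\mathbb R^{n-r-1}$, $s\in\mathbb R$ and $\eta\in\mathbb R^r$, so that at this point $\dot s\ne0$, $\dot\eta=0$ and $\partial\dot\eta/\partial u$ is invertible.

The equation $\dot\eta=0$ defines $u$ as an algebraic function of $x$. Then $\xi(s)$ solves $n-r-1$ equations of kind (d), and $t(s)$ is found by a quadrature. So an arc of class $\mathcal C_{n-r-1}$ passes through $x^0$. Thus for almost every system with $n\ge r+2$ and $d\ge5n$, the least $\mu$ in the Problem is exactly $n-r-1$.

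For $n=r+1$ this arc is a straight segment, which is classical. For $d=1$, every control that is polynomial in $t$ gives a classical trajectory.

**Corollary 1.** Let $f(0,0)=0$, and let the remaining coefficients of $f$ be algebraically independent over $\mathbb Q$, as they are for almost every such system. If $d\ge1$, then the BVP (1.1), (1.3) has a solution for all sufficiently small $\bar x$. However:

1. If $n\ge r+2$ and $d\ge5n$, then for no $\bar x\ne0$ does it have a solution made of finitely many arcs of class $\mathcal C_{n-r-2}$.
2. If $n\ge2r+3$ and $d\ge2$, the same holds for the class $\mathcal C_{n-2r-3}$ and almost every $\bar x$, namely whenever the coordinates of $\bar x$ are algebraically independent over the coefficients of $f$.

*Proof.* The Kalman condition at the origin and the invertibility of $\partial f/\partial x(0,0)$ follow from algebraic independence. So the BVP is solvable for small $\bar x$ by [1].

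Let $p\in\mathbb R^n$ have coordinates algebraically independent over the coefficients of $f$, and put $f_p(x,u)=f(p+x,u)$. The point $-p$ is a nondegenerate zero of $f_p(\cdot,0)$. Hence $p$, and with it the coefficients of $f$, are algebraic over the coefficients of $f_p$. Counting transcendence degrees gives $\rho(f_p)=0$.

Assertion 1 is Theorem 1 for $f_p$, whose trajectories are translates of those of $f$. Assertion 2 is Theorem 2 with $p=\bar x$, applied to the last nonconstant arc. ∎

Knowing other functions in advance, for example other trajectories, does not help either.

**Corollary 2.** Assume the hypotheses of Theorem 1, and start the steps (a)–(d), with $\mu=n-r-2$, from any differential field $K_0\supset\mathbb C$ of meromorphic functions. If this yields a parametrization $\xi$ of a nonconstant arc, then $\xi$ is already algebraic over $K_0$.

*Proof.* Otherwise the proof of Lemma 1 gives a reduction of $F$, and we have shown that there is none. ∎

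## 6. Examples

Let $p_j$ be the $j$-th prime and $\theta_j=\exp\sqrt{p_j}$. These numbers are algebraically independent by the Lindemann–Weierstrass theorem. Consider a perturbed chain of integrators

$$\dot x_i=x_{i+1}+\varepsilon h_i(x,u)\quad(i<n),\qquad \dot x_n=u+\varepsilon h_n(x,u),\tag{6.1}$$

where $\varepsilon$ is rational. Each $h_i$ contains every nonconstant monomial $x^au^b$ with $|a|\le d$ and $b\le1$. The coefficients of $h_1,\dots,h_n$ are distinct numbers $\theta_j$.

For $\varepsilon=0$, every BVP has a polynomial solution. For $\varepsilon\ne0$, however small, Corollary 1 applies.

- Take $n=3$ and $d=15$. The numbers of states and inputs are those of the orbital transfer in [1]. Every small target is reachable, but no nonconstant trajectory is classical. In particular, none lies on an algebraic curve.
- Take $n=5$ and $d=2$. Let the coordinates of $\bar x$ be small nonzero rational multiples of five unused numbers $\theta_j$. Then the BVP for this quadratic system has a solution, but none that is piecewise classical.

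The linear part need not be perturbed. If any $c$ coefficients of $f$ are prescribed, then $\rho(f)\le c$ for almost every choice of the others. So for $n\ge r+2$, Theorem 1 applies to almost every completion of a given Taylor polynomial, once $d\ge5n+c$.

## 7. Conclusions

Under the conditions of Corollary 1, the synthesizing control of [1] can be written explicitly, but no choice of control makes the trajectory classical. The nonlinear initial value problem in that method therefore cannot be replaced by steps (a)–(c). For $n\ge r+2$ and $d\ge5n$, generic systems need a nonlinear differential equation of order at least $n-r-1$ to produce even one nonconstant arc, and this order suffices for that purpose.

The results concern generic members of the family (1.2). They do not decide the question for a particular model, such as the orbital system of [1]. They also do not treat curves defined implicitly by simultaneous transcendental equations. The bound $d\ge5n$ is probably not optimal, and it remains open whether Theorem 1 holds for all $d\ge2$ when $\rho(f)=0$.
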